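# Variable-Length Feedback Codes over Classical–Quantum and Pure-Loss Channels: The ½ log N Cost of Noncommutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length feedback codes whose receiver stores quantum states, measures them collectively, and sends classical feedback. The error probability $\epsilon\in(0,1)$ is fixed and the average decoding time $N$ grows. Consider a finite-input, finite-dimensional classical–quantum channel with capacity $C>0$. Let $\kappa=0$ if capacity is achieved by inputs whose output states commute with the optimal average output state, and let $\kappa=1$ otherwise. If the output states do not all have the same support, as holds for pure-state channels, we show that the logarithm of the maximum codebook size is
$$\frac{NC}{1-\epsilon}-\frac{\kappa}{2}\log N+O(\log\log N).$$
If the supports coincide, the converse still holds, and our achievability bound is lower by the logarithmic confirmation cost of Yavas and Tan. That gap closes if the receiver may request one noiseless bit. For the pure-loss bosonic channel with transmissivity in $(0,1)$, an average photon-number constraint, and no preshared entanglement, the second-order term is exactly $-\frac12\log N$, even if the inputs are entangled across channel uses.

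## I. Introduction

A variable-length feedback (VLF) code lets the receiver end the transmission once it has seen enough. For a discrete memoryless channel (DMC) with capacity $C$, Burnashev [1] shows that the best error exponent at rate $R$ is $C_1(1-R/C)$, where $C_1$ is the largest divergence between two conditional output distributions. Yamamoto and Itoh [2] attain it by following each tentative decision with a confirmation phase.

Polyanskiy *et al.* [3] fix the error probability $\epsilon$ and study the maximum codebook size $M^*(N,\epsilon)$ at average decoding time $N$. They show that $\log M^*(N,\epsilon)$ has no term of order $\sqrt N$. For DMCs with $C>0$ and $C_1<\infty$, the three-phase scheme of Yavas and Tan [4] and the converse of Yavas [5] give
$$\log M^*(N,\epsilon)=\frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N+o(\log N). \tag{1}$$
The whole logarithmic term in (1) pays for confirmation. Finding out when to stop costs nothing at this order. Yavas and Tan also treat unknown channels. With one unknown parameter, a flip probability or a noise variance, their bounds lie $\frac12\log N$ below those of the corresponding known-channel schemes [4, Th. 3 and 5].

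For classical–quantum (cq) channels, the capacity is the Holevo capacity [6], and classical feedback does not increase it [7], [8]. The same is true of the pure-loss bosonic channel [9], [10]. Fixed-length second-order results appear in [11], [12], and the optimal exponents of sequential quantum tests appear in [13], [14].

The second-order VLF problem has an obstacle with no classical counterpart. The receiver must measure to learn whether it can stop, and measuring damages the state from which it will decode. Hayashi and Matsumoto [15] meet a related difficulty in variable-length source coding. We know of no earlier determination of the $\log N$ coefficient of VLF codes for a channel with noncommuting outputs.

### A. Our Main Contributions

We determine the cost of finding out when to stop. For finite cq channels with $C>0$, it is $\frac\kappa2\log N$, where $\kappa\in\{0,1\}$ is the commutation index defined in (3). When $\kappa=1$, a known quantum channel thus incurs the same $\frac12\log N$ that one unknown parameter costs in [4].

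Theorem 1 achieves the second-order term $-(\frac\kappa2+\frac C{C_1})\log N$, and Theorem 2 is a converse with the term $-\frac\kappa2\log N$. Theorem 3 gives the exact term when $C_1=\infty$. It also gives the exact term for every finite cq channel with $C>0$ if one noiseless forward bit is available. Theorem 4 gives the exact term for the energy-constrained pure-loss channel without preshared entanglement. For $C_1<\infty$ without the extra bit, a gap of $\frac C{C_1}\log N$ remains.

Our code keeps the three phases of [4] and the stop-at-time-zero strategy of [3]. Its decoder and analysis are different. In the spirit of [1], we track the conditional entropy of the message. We bound the damage from all stopping measurements by the entropy of the stopping time, and we bound the unused capacity by a collision functional from [19], [20].

Our converse applies Hirschman's inequality [18] on the tree of feedback transcripts. Sutter *et al.* [16] and Junge *et al.* [17] use that inequality to strengthen data processing. The new steps here are the extension to adaptive inputs and random stopping times, and an almost-orthogonality estimate that gains a factor $\sqrt N$.

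### B. Paper Organization

Sections II and III give the notation and the model. Section IV states the results for cq channels, and Section V treats the pure-loss channel. The proofs are in Sections VI–VIII and the appendices. Section IX concludes.

## II. Notation and Definitions

Logarithms are natural, $[M]\triangleq\{1,\dots,M\}$, and $K\triangleq\log M$. For Hermitian $A$, we write $A_+$ for the positive part and $\{A>0\}$ for its support projector. We use $\langle A,B\rangle\triangleq\operatorname{tr}A^*B$. Powers of positive operators are taken on their supports. For $A,B\ge0$, let
$$\mathsf S(A)\triangleq-\operatorname{tr}A\log A,\qquad D(A\|B)\triangleq\operatorname{tr}A(\log A-\log B),\qquad \Psi_r(A\|B)\triangleq\operatorname{tr}A^{1+r}B^{-r}.$$
The last two are infinite unless $\operatorname{supp}A\subseteq\operatorname{supp}B$. For $r\in(0,1]$, $\Psi_r$ is multiplicative under tensor products and does not increase under quantum channels [23].

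A *cq channel* maps each $x$ in a finite alphabet $\mathcal X$ to a state $\rho_x$ on a finite-dimensional space, which we take to be spanned by the supports of the $\rho_x$. We write $\rho_{x^n}\triangleq\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$ and define
$$C\triangleq\max_{P_X}\mathbb E\big[D(\rho_X\|\mathbb E[\rho_X])\big],\qquad C_1\triangleq\max_{x,x'}D(\rho_x\|\rho_{x'}). \tag{2}$$
Thus $C_1=\infty$ exactly when the $\rho_x$ do not all have the same support.

All capacity-achieving distributions have the same average output $\sigma$, and $D(\rho_x\|\sigma)\le C$ for every $x$ [22]. In particular, $\sigma>0$. Let $\mathcal X_0\triangleq\{x:\rho_x\sigma=\sigma\rho_x\}$ and
$$\kappa\triangleq\begin{cases}0&\text{if some capacity-achieving distribution is supported on }\mathcal X_0,\\1&\text{otherwise.}\end{cases} \tag{3}$$

We also use the probability density
$$\beta(s)\triangleq\frac{\pi}{1+\cosh2\pi s},\qquad\text{for which}\qquad\int_{\mathbb R}\beta(s)e^{isy}\,ds=\frac{y/2}{\sinh(y/2)}. \tag{4}$$
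The constants $c_i$ and those in $O(\cdot)$ depend only on the channel, the power constraint, and $\epsilon$.

## III. Problem Formulation

**Definition 1.** An $(N,M,\epsilon)$-VLF code for a message $W$ uniform on $[M]$ consists of the following.

1. Common randomness $U$, independent of $W$.
2. Encoders $X_t=\mathsf f_t(U,W,Z^{t-1})$.
3. Quantum instruments, chosen according to $(U,Z^{t-1})$, that act jointly on the receiver's memory and the $t$-th output. Each produces a new memory and a classical outcome $Z_t$, which is fed back noiselessly. Memories and outcome sets are finite but of unrestricted size.
4. A stopping time $\tau\ge0$ of $(U,Z^t)_{t\ge0}$ with $\mathbb E[\tau]\le N$.
5. A decision $\hat W=\mathsf g(U,Z^\tau)$ with $\mathbb P[\hat W\ne W]\le\epsilon$.

**Definition 2.** In a VLF code *with a check bit*, the receiver may also, once and at a time of its choice, request one bit from the transmitter. The bit arrives noiselessly and takes no channel use.

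We denote the maximum codebook sizes in the two models by $M^*(N,\epsilon)$ and $M^*_{\rm bit}(N,\epsilon)$.

## IV. Main Result

Our first result is an achievability bound.

**Theorem 1.** For every cq channel with $C>0$ and every $\epsilon\in(0,1)$,
$$\log M^*(N,\epsilon)\ge\frac{NC}{1-\epsilon}-\Big(\frac\kappa2+\frac C{C_1}\Big)\log N-o(\log N). \tag{5}$$
If $C_1=\infty$, then $C/C_1=0$ and the remainder is $O(\log\log N)$.

*Proof:* See Section VI. ∎

Our second result shows that no receiver and no use of classical feedback avoids the term $\frac\kappa2\log N$.

**Theorem 2.** For every cq channel with $C>0$ and every $\epsilon\in[0,1)$,
$$\log M^*(N,\epsilon)\le\log M^*_{\rm bit}(N,\epsilon)\le\frac{NC}{1-\epsilon}-\frac\kappa2\log N+O(1). \tag{6}$$

*Proof:* See Section VII. ∎

The two bounds match whenever confirmation is cheap.

**Theorem 3.** Consider a cq channel with $C>0$.

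(a) If $C_1=\infty$, then for every $\epsilon\in[0,1)$,
$$\log M^*(N,\epsilon)=\frac{NC}{1-\epsilon}-\frac\kappa2\log N+O(\log\log N). \tag{7}$$

(b) For any $C_1$ and every $\epsilon\in(0,1)$, the expansion (7) holds for $M^*_{\rm bit}(N,\epsilon)$.

*Proof:* Combine Theorems 1 and 2 with the two modifications in Section VI-E. ∎

Part (a) covers every pure-state channel with $C>0$. For example, binary phase-shift keying with received coherent states $|\pm\alpha\rangle$, $\alpha\neq0$, has $\kappa=1$. The qubit trine channel has $\sigma=I/2$, so $\kappa=0$ even though its outputs do not commute with one another.

Theorem 2 also shows that (1) fails for every binary-input channel with noncommuting outputs. Such a channel has $\kappa=1$, while strict convexity of the divergence gives $C/C_1<\frac12$.

The two proofs explain the coefficient $\frac12$ differently. In the code, the stopping time spreads over about $\sqrt N$ values, and measuring it destroys at most its entropy. In the converse, the rotation $\rho\mapsto\sigma^{is}\rho\,\sigma^{-is}$ fixes $\sigma$ but moves the outputs. The phase $s$ then acts like an unknown parameter with about $\sqrt N$ distinguishable values.

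## V. Extension to the Pure-Loss Bosonic Channel

The pure-loss channel with transmissivity $\eta$ mixes each input mode with the vacuum on a beam splitter. It maps the coherent state $|x\rangle$ to $|\sqrt\eta\,x\rangle$. For an average input photon number $P$, let $S\triangleq\eta P$. The capacity is [9]
$$C(S)\triangleq(1+S)\log(1+S)-S\log S.$$

**Definition 3.** An $(N,M,\epsilon,P)$-VLF code is as in Definition 1, with these changes. Both terminals may have infinite-dimensional quantum memories, which start in a product state given $(U,W)$. At time $t$, the transmitter applies to its memory a quantum channel that depends on $(U,W,Z^{t-1})$ and emits one mode. For every fixed value of these variables, the emitted modes have finite mean photon number. The expected total number of photons emitted up to time $\tau$ is at most $NP$. The maximum codebook size is $M^*(N,\epsilon,P)$.

**Theorem 4.** For $\eta\in(0,1)$, $P>0$, and $\epsilon\in(0,1)$,
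$$\log M^*(N,\epsilon,P)=\frac{NC(S)}{1-\epsilon}-\frac12\log N+O(\log\log N). \tag{8}$$
Coherent-state inputs achieve (8).

*Proof:* See Section VIII. ∎

Hence number states, squeezing, and entanglement across channel uses do not improve the second-order term.

## VI. Proof of Theorem 1

Fix a capacity-achieving $P_X$, supported on $\mathcal X_0$ if $\kappa=0$.

### A. Supporting Lemmas

An *ensemble* is a tuple $\omega=(\omega_1,\dots,\omega_M)$ of positive operators on a finite-dimensional space. We write $\Omega\triangleq\sum_m\omega_m$ and $|\omega|\triangleq\operatorname{tr}\Omega$. Given $U$, each feedback history has an ensemble that the receiver can compute. Its entry $\omega_m$ is the memory state, weighted by the joint probability of that history and $W=m$.

Define
$$H(\omega)\triangleq\sum_m\mathsf S(\omega_m)-\mathsf S(\Omega),\qquad\phi_\omega(\lambda)\triangleq\sum_m\operatorname{tr}(\omega_m-\lambda\Omega)_+,\qquad\Gamma(\omega)\triangleq2\int_0^1\phi_\omega(\lambda)\,d\lambda.$$
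The function $H$ is $|\omega|$ times the conditional entropy of the message given the memory. It is nonnegative, concave, and homogeneous of degree one.

For commuting ensembles, $\Gamma$ is the weighted collision probability of the posterior. In general, $\phi_\omega(\lambda)\le(1-\lambda)|\omega|$ for $\lambda\in[0,1]$, so $0\le\Gamma(\omega)\le|\omega|$. Neither $\phi_\omega$ nor $\Gamma$ increases under a partial trace.

The *$\ell$-step extension* of $\omega$ is the random ensemble $\omega'_m=\omega_m\otimes\rho_{X^\ell(m)}$, where all $X_t(m)$ are i.i.d. with law $P_X$.

The first lemma says that a channel use delivers almost $C$ nats while $\Gamma$ is small.

**Lemma 1.** Let $c_1\triangleq\mathbb E[\operatorname{tr}(\rho_X\sigma^{-1/2})^2]$. The one-step extension satisfies
$$\mathbb E[H(\omega')]\le H(\omega)-C|\omega|+c_1\Gamma(\omega).$$

The second lemma, a form of Lindblad's inequality [21], bounds the information that a measurement destroys.

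**Lemma 2.** Let a measurement with outcome $Z$ have one Kraus operator $V_z$ per outcome. Let $\omega_m=\sum_j\omega_{m,j}$ be any decomposition into positive operators. If $(W,J,Z)$ has the law $\operatorname{tr}[V_z\omega_{m,j}V_z^*]/|\omega|$, then
$$\sum_zH(V_z\omega V_z^*)\le H(\omega)+|\omega|\,H(Z|W,J).$$

The third lemma constructs the stopping measurement. Over a short block, either $\Gamma$ grows by a large factor or the measurement fires with probability comparable to $\Gamma$.

**Lemma 3.** For $\delta\in(0,\frac12]$, there is an integer $\ell(\delta)=O(\log\frac1\delta)$ with the following property. Let $\omega'$ be the $\ell(\delta)$-step extension of any ensemble $\omega$. There are operators $F_m\ge0$, depending on $\omega$ and the new symbols, such that $F\triangleq\sum_mF_m\le I$ and $p\triangleq\mathbb E[\operatorname{tr}\Omega'F]$ satisfies
$$\mathbb E\Big[\sum_m\operatorname{tr}(\Omega'-\omega'_m)F_m\Big]\le\delta p, \tag{9}$$
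$$\Gamma(\omega)\le\tfrac1{32}\mathbb E[\Gamma(\omega')]+2^{13}p. \tag{10}$$

The fourth lemma says that a measurement that does not fire cannot undo this growth.

**Lemma 4.** Let $0\le F\le I$ and $\omega^0_m\triangleq\sqrt{I-F}\,\omega_m\sqrt{I-F}$. Then
$$\Gamma(\omega)\le16\,\Gamma(\omega^0)+10\operatorname{tr}\Omega F.$$

Lemmas 1–4 are proved in Appendix A.

### B. Coding Scheme

The common randomness consists of $M$ infinite codewords with i.i.d. $P_X$ symbols and an independent, uniformly random function $h:[M]\to[\lceil K\rceil]$. Let $\delta_1\triangleq1/\log K$ and $\delta_2\triangleq1/K$.

A *communication phase with parameter $\delta$* runs in blocks. In each block, the transmitter sends the next $\ell(\delta)$ symbols of its codeword. The receiver takes the $F_m$ of Lemma 3 for its current ensemble and applies the two-outcome measurement
$$V_{\rm continue}=\sqrt{I-F},\qquad V_{\rm end}=\sum_m\sqrt{F_m}\otimes|m\rangle.$$
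The outcome "end" finishes the phase and leaves an estimate in a new register, which is *not yet measured*. If $n_b\triangleq\lceil K^3\rceil$ blocks pass without "end", the code times out and makes an arbitrary decision.

**C1 phase:** Run a communication phase with parameter $\delta_1$.

**Hypothesis test (HT) phase:** The receiver measures only the hash of the register, using the projectors $\sum_{m:h(m)=y}|m\rangle\langle m|$, and feeds back the result $Y$. Measuring the whole register could destroy order $K$ nats when the estimate is wrong.

Let $(x_A,x_R)$ attain $C_1$. For $n_{\rm HT}$ channel uses, the transmitter sends $x_A$ if $Y=h(W)$ and $x_R$ otherwise. The receiver tests these outputs alone and then discards them. We require a false rejection probability of at most $\delta_1$ and a false acceptance probability of at most $1/K$. On acceptance, the receiver measures the register and outputs the result.

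**C2 phase:** On rejection, the receiver keeps its memory, and the terminals run a communication phase with parameter $\delta_2$, continuing the same codewords. The receiver then measures the new register and outputs the result.

It remains to choose $n_{\rm HT}$. If $C_1=\infty$, the receiver measures the projector onto $\ker\rho_{x_R}$ on each output and accepts if it ever fires. Then $n_{\rm HT}=O(\log\log K)$ suffices.

If $C_1<\infty$, we use the inequality of Audenaert *et al.* [24]: for $A,B\ge0$, $r\in(0,1)$, and $T=\{A-B>0\}$,
$$\operatorname{tr}A(I-T)+\operatorname{tr}BT\le\operatorname{tr}A^{1-r}B^r.$$
With $A=\rho_{x_A}^{\otimes n}$ and $B=K\rho_{x_R}^{\otimes n}$, the right side is $\exp\{r\log K-nrC_1+O(nr^2)\}$. Taking $r=(\log K)^{-1/3}$ shows that $n_{\rm HT}=\lceil(\log K+(\log K)^{3/4})/C_1\rceil$ suffices for large $K$.

### C. Error Probability Analysis

Let $\tilde W$ be the value that the first register would give if it were measured. Summing (9) over the blocks shows that C1 ends with $\tilde W\ne W$ with probability at most $\delta_1$. The pair $(W,\tilde W)$ is independent of $h$. Therefore
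$$\mathbb P[Y\ne h(W)]\le\delta_1,\qquad p_{\rm C2}\triangleq\mathbb P[\text{C2 is entered}]\le2\delta_1. \tag{11}$$
An error requires a hash collision, a false acceptance, a wrong estimate in C2, or a timeout. The error probability $\epsilon'$ thus satisfies
$$\epsilon'\le\frac3K+\mathbb P[\text{timeout}]. \tag{12}$$

### D. Average Decoding Time Analysis

Let $\tau_1$ be the length of C1, and let $\tau_c$ be the total length of C1 and C2.

*1) Unused capacity.* Consider a communication phase that starts from an ensemble $\omega$. Let $A_j$ and $B_j$ be the expected values of $\Gamma$ for the surviving ensemble at the start of block $j$ and just before that block's measurement. Let $p_j$ be the probability of ending at block $j$. Lemmas 3 and 4 give
$$A_j\le\tfrac1{32}B_j+2^{13}p_j,\qquad B_j\le16A_{j+1}+10p_j.$$
Since $\sum_jp_j\le|\omega|$ and $A_{n_b+1}\le|\omega|$, summing gives $\sum_jB_j\le\frac12\sum_jB_j+(2^{17}+26)|\omega|$. Hence
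$$\sum_{j=1}^{n_b}B_j\le2^{19}|\omega|. \tag{13}$$
Within a block, $\Gamma$ is nondecreasing. So the terms $c_1\Gamma$ of Lemma 1 add up to at most $2^{19}c_1\ell(\delta)|\omega|$ over the phase. By (11), their total over both phases is
$$O\big(\ell(\delta_1)+p_{\rm C2}\,\ell(\delta_2)\big)=O(\log\log K).$$

*2) Entropy balance.* If $\kappa=1$, let $J$ be constant. If $\kappa=0$, choose for each $x\in\operatorname{supp}P_X$ a joint eigenbasis $\{e_{x,j}\}$ of $\rho_x$ and $\sigma$, with eigenvalues $\lambda_{x,j}$ and $\mu_{x,j}$. We may regard the output for the $t$-th codeword symbol $X_t$ as the vector $e_{X_t,J_t}$, where $J_t$ is drawn with probabilities $\lambda_{X_t,\cdot}$. Let $J\triangleq(J_1,J_2,\dots)$.

Follow the expected sum of $H$ over the feedback histories. It starts at $K$ and is never negative. Lemma 1 applies at each communication symbol, because the current ensemble does not depend on the codeword symbols that are still unsent. Lemma 2 applies at each measurement of the memory. The HT decision splits $\omega$ into $(\pi_m\omega_m)_m$ and $((1-\pi_m)\omega_m)_m$ for some $\pi_m\in[0,1]$. By concavity, this does not increase the sum.

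By the chain rule, the measurements in C1 add at most $H(\tau_1|W,U,J)+\log2$, where $\log 2$ accounts for the timeout flag. By (11) and Fano's inequality, the hash measurement adds at most $\log2+\delta_1\log\lceil K\rceil=O(1)$. The stopping measurements in C2 add at most $p_{\rm C2}\log(n_b+1)=O(1)$. Therefore
$$C\,\mathbb E[\tau_c]\le K+H(\tau_1|W,U,J)+O(\log\log K). \tag{14}$$

Since $H(\tau_1)\le\log n_b$, a first consequence of (14) is
$$\mathbb E[\tau_c]\le K/C+O(\log K). \tag{15}$$
Markov's inequality bounds the timeout probability by $O(K^{-2})$, so (12) gives $\epsilon'=O(1/K)$.

*3) Entropy of the stopping time.* Let $T^*$ be any integer-valued function of $(W,U,J)$. An integer random variable $G$ has entropy at most $\log(1+\mathbb E|G|)+O(1)$. Also, $H(\tau_1|\tau_c)\le\log2+p_{\rm C2}\log n_b=O(1)$. Hence
$$H(\tau_1|W,U,J)\le\log\Big(1+\mathbb E[\tau_c-T^*]+2\,\mathbb E[(T^*-\tau_c)_+]\Big)+O(1). \tag{16}$$

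Given $U$, let $D_{t,m}$ be the effect of the event $\{\tau_c=t,\hat W=m\}$ on the first $t$ communication outputs, with the HT decision drawn as under $W=m$. This effect is at most the sum of the corresponding effects of a receiver that always accepts and one that always rejects. Padding with identities, we have for every $n$
$$\sum_{t\le n}D_{t,m}\le I,\qquad\sum_m\sum_{t\le n}D_{t,m}\le2I. \tag{17}$$

*Case $\kappa=1$.* Take $T^*=\lfloor K/C\rfloor$ and $r=K^{-1/2}$. We use a strong converse argument, as in [25]. Data processing gives $(\operatorname{tr}\rho T)^{1+r}\le(\operatorname{tr}\sigma T)^r\,\Psi_r(\rho\|\sigma)$ for all states $\rho,\sigma$ and all $0\le T\le I$. Hölder's inequality and (17) then give
$$\mathbb P[\tau_c\le n,\hat W=W]^{1+r}\le(2/M)^r\big(\mathbb E[\Psi_r(\rho_X\|\sigma)]\big)^n.$$
Since $\mathbb E[\Psi_r(\rho_X\|\sigma)]=e^{rC+O(r^2)}$, for $n\le T^*$ we get
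$$\mathbb P[\tau_c\le n]\le\epsilon'+O(1)\exp\Big\{-\frac{K-nC}{2\sqrt K}\Big\}.$$
Summing over $n<T^*$ gives $\mathbb E[(T^*-\tau_c)_+]=O(\sqrt K)$. By (15), the right side of (16) is at most $\frac12\log K+O(1)$.

*Case $\kappa=0$.* The walk $\sum_{t\le n}\log(\lambda_{X_t,J_t}/\mu_{X_t,J_t})$ has bounded i.i.d. steps with mean $C$. Let $T^*$ be the first time it exceeds $\gamma\triangleq K-\log K$. Wald's identity gives $\mathbb E[T^*]\ge\gamma/C$, and Hoeffding's inequality gives $\mathbb E[(T^*-2K/C)_+]=O(1)$.

On $\{T^*>t\}$, the product of the first $t$ values of $\lambda$ is at most $e^\gamma$ times the corresponding product for $\mu$. By (17),
$$\mathbb P[\tau_c<T^*,\hat W=W]\le\frac{e^\gamma}M\,\mathbb E\Big[\sum_{m,t}\operatorname{tr}\sigma^{\otimes t}D_{t,m}\Big]\le\frac2K.$$
Hence $\mathbb P[\tau_c<T^*]=O(1/K)$, and so $\mathbb E[(T^*-\tau_c)_+]=O(1)$. By (15), the right side of (16) is $O(\log\log K)$.

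In both cases, (14) shows that $N'\triangleq\mathbb E[\tau_c]+n_{\rm HT}$ satisfies
$$CN'\le K+\frac\kappa2\log K+Cn_{\rm HT}+O(\log\log K). \tag{18}$$

### E. Completion of the Proof

As in [3], [4], we stop at time zero with probability $(\epsilon-\epsilon')/(1-\epsilon')$ and run the code otherwise. The error probability is at most $\epsilon$. The average decoding time is at most
$$\frac{1-\epsilon}{1-\epsilon'}N'=(1-\epsilon)N'+O(1).$$
Taking the largest $M$ for which this is at most $N$ and using (18) proves Theorem 1.

For Theorem 3(b), the check bit replaces the test in the HT phase, so $n_{\rm HT}=0$.

For $\epsilon=0$ in Theorem 3(a), run the code of Section VI-B and feed back $\hat W$. The transmitter repeats $x_A$ if $\hat W=W$ and $x_R$ otherwise. The receiver accepts as soon as the projector onto $\ker\rho_{x_R}$ fires, so it never errs. If nothing fires within a suitable $O(\log K)$ uses, the terminals restart. Each attempt uses fresh common randomness and a uniformly random relabeling of the messages. The attempts are then i.i.d., each has mean length at most $N'+O(1)$, and each fails with probability $O(1/K)$. The total mean length is at most $N'+O(1)$. ∎

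## VII. Proof of Theorem 2

We may assume that $K$ is large. Stop the code at time $\lceil NK\rceil$ if it is still running. By Markov's inequality, it then decodes correctly with probability at least $1-\epsilon-1/K$.

### A. Supporting Lemmas

Fix the value of $U$. The feedback histories form a finite tree. Each node $z$ at depth $t$ has an effect $E_z\ge0$ on the first $t$ outputs. The root has effect $1$, and the effects of the children of $z$ sum to $E_z\otimes I$.

Fix also a message $m$. It determines the inputs $x_1,\dots,x_t$ along $z$. For any family of operators $(A_x)$, write $A_z\triangleq A_{x_1}\otimes\cdots\otimes A_{x_t}$, and let $\sigma_z\triangleq\sigma^{\otimes t}$. Siblings share their inputs. Merging them repeatedly shows that
$$\sum_{z\text{ leaf}}\operatorname{tr}E_zA_z=1\qquad\text{whenever }\operatorname{tr}A_x=1\text{ for all }x. \tag{19}$$
The $A_x$ need not be Hermitian. In particular, $P_m(z)\triangleq\operatorname{tr}E_z\rho_z$ and $Q(z)\triangleq\operatorname{tr}E_z\sigma_z$ are distributions on the leaves, and $Q$ does not depend on $m$.

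**Lemma 5.** Let finitely many functions $a_z$ be bounded and continuous on $0\le\operatorname{Re}\zeta\le\frac12$ and analytic inside. Suppose that $a_z(0)\ge0$, that $\sum_z|a_z(is)|\le1$ for real $s$, and that $\sum_za_z(\zeta)=1-\Lambda\zeta+o(\zeta)$ as $\zeta\downarrow0$, with $\Lambda$ real. Then for all weights $w(z)>0$,
$$\sum_za_z(0)\log w(z)-\Lambda\le\log\int\beta(s)\Big|\sum_zw(z)^{\frac12+is}a_z(\tfrac12+is)\Big|^2ds.$$

*Proof:* Let $G(\zeta)\triangleq\sum_zw(z)^\zeta a_z(\zeta)$, so that $|G(is)|\le1$. For such a function, Hirschman's inequality [18] (see also [16]) states that for $\zeta\in(0,\frac12)$,
$$\log|G(\zeta)|\le\zeta\int\beta_\zeta(s)\log|G(\tfrac12+is)|^2\,ds,\qquad\beta_\zeta(s)\triangleq\frac{\sin2\pi\zeta}{2\zeta(\cosh2\pi s+\cos2\pi\zeta)}.$$
Here $\beta_\zeta$ is a probability density. Apply Jensen's inequality, divide by $\zeta$, and let $\zeta\downarrow0$. Then $\beta_\zeta\to\beta$ in $L^1$, while $G(\zeta)=1+\zeta\big(\sum_za_z(0)\log w(z)-\Lambda\big)+o(\zeta)$. ∎

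We apply Lemma 5 on the leaves with
$$a_z(\zeta)\triangleq\operatorname{tr}E_z\sigma_z^\zeta\rho_z^{1-\zeta}.$$
Clearly $a_z(0)=P_m(z)$. The Cauchy–Schwarz inequality gives $|a_z(is)|^2\le P_m(z)\operatorname{tr}E_z\sigma_z^{is}\rho_z\sigma_z^{-is}$, so (19) implies $\sum_z|a_z(is)|\le1$.

To find $\Lambda$, use (19) with $A_x=\sigma^\zeta\rho_x^{1-\zeta}/\operatorname{tr}\sigma^\zeta\rho_x^{1-\zeta}$ and differentiate at $\zeta=0$. This gives
$$\Lambda=\sum_zP_m(z)\sum_tD(\rho_{x_t}\|\sigma)\le C\,\mathbb E[\tau\mid W=m,U]. \tag{20}$$

For a set $\mathcal S$ of leaves, let $a_{\mathcal S}(s)\triangleq\sum_{z\in\mathcal S}a_z(\frac12+is)$. The next lemma is the source of the term $\frac12\log N$.

**Lemma 6.** Every $\mathcal S$ satisfies $|a_{\mathcal S}(s)|^2\le Q(\mathcal S)$. If every leaf of $\mathcal S$ has at least $k\ge1$ inputs outside $\mathcal X_0$, then
$$\int\beta(s)|a_{\mathcal S}(s)|^2\,ds\le\frac{c_2}{\sqrt k}\,Q(\mathcal S). \tag{21}$$

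*Proof:* Define the vectors
$$\xi(s)\triangleq\bigoplus_{z\in\mathcal S}E_z^{1/2}\rho_z^{\frac12+is}\sigma_z^{-is},\qquad v\triangleq\bigoplus_{z\in\mathcal S}E_z^{1/2}\sigma_z^{1/2}.$$
Then $a_{\mathcal S}(s)=\langle\xi(s),v\rangle$, $\|\xi(s)\|\le1$, and $\|v\|^2=Q(\mathcal S)$. This proves the first claim.

For the second claim, we show that the $\xi(s)$ are almost orthogonal. We have
$$\langle\xi(s'),\xi(s)\rangle=\sum_{z\in\mathcal S}\operatorname{tr}E_zA_z,\qquad A_x\triangleq\rho_x^{\frac12+is}\sigma^{-i(s-s')}\rho_x^{\frac12-is'}.$$
Both $|A_x|$ and $|A_x^*|$ equal a state times $f_x(s-s')$, where $f_x(y)\triangleq\|\rho_x^{1/2}\sigma^{iy}\rho_x^{1/2}\|_1\le1$. For $E\ge0$, the polar decomposition gives $|\operatorname{tr}EA|\le\frac12\operatorname{tr}E(|A|+|A^*|)$. Applying (19) to the two families of states yields
$$|\langle\xi(s'),\xi(s)\rangle|\le\max_{x\notin\mathcal X_0}f_x(s-s')^k.$$
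The Schur test for the Gram kernel of the $\xi(s)$ now gives
$$\int\beta(s)|a_{\mathcal S}(s)|^2\,ds\le Q(\mathcal S)\,\sup_s\sum_{x\notin\mathcal X_0}\int\beta(s')f_x(s-s')^k\,ds'. \tag{22}$$

Fix $x\notin\mathcal X_0$ and let $d(y)\triangleq\|\sigma^{iy}\rho_x\sigma^{-iy}-\rho_x\|_1$. The number $f_x(y)$ is the root fidelity of these two states. So $f_x^2\le1-d^2/4$, and $f_x^k\le e^{-kd^2/8}$. Since $[\log\sigma,\rho_x]\ne0$, there are $b,y_0>0$ with $d(y)\ge b|y|$ for $|y|\le y_0$.

On any closed interval of length $y_0$, let $y^*$ minimize $d$. The triangle inequality gives
$$b|y-y^*|\le d(y-y^*)\le d(y)+d(y^*)\le2d(y).$$
Hence the integral of $f_x^k$ over the interval is $O(k^{-1/2})$, uniformly in its position. Because $\beta$ decays exponentially, (22) implies (21). ∎

The last lemma is a strong converse with feedback, proved by the method of [8].

**Lemma 7.** For every fixed state $\sigma'>0$,
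$$\mathbb P\Big[\hat W=W,\ \tau\le\frac{2K}C,\ \sum_{t\le\tau}D(\rho_{X_t}\|\sigma')\le K-K^{2/3}\Big]\le\exp\Big\{-\tfrac12K^{1/6}+O(1)\Big\}.$$

*Proof:* See Appendix B. ∎

### B. Analysis

Fix $k\ge1$. Among the leaves that decode to $m$, let $\mathcal A_m$ contain those on which message $m$ uses at least $k$ inputs outside $\mathcal X_0$. Let $\mathcal B_m$ contain the others. Let $p_A$ and $p_B$ be the probabilities that the code ends in $\mathcal A_W$ and $\mathcal B_W$. Then $p_A+p_B\ge1-\epsilon-1/K$.

Set $w=M\sqrt k$ on $\mathcal A_m$, $w=M$ on $\mathcal B_m$, and $w=1$ elsewhere. By Lemma 6, the integral in Lemma 5 is at most
$$3\big(c_2MQ(\mathcal A_m)+MQ(\mathcal B_m)+1\big).$$
The decoding sets are disjoint, so the average of this bound over $m$ is at most $3(c_2+2)$. Averaging Lemma 5 over $m$ and $U$, and using (20) and Jensen's inequality, we get
$$NC\ge(p_A+p_B)K+\frac{p_A}2\log k-O(1). \tag{23}$$
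With $k=1$, this proves the bound on $M^*$ for $\kappa=0$.

Now let $\kappa=1$. If $\mathcal X_0$ is nonempty, the channel restricted to it has capacity below $C$. Perturbing the optimal output of that channel gives a state $\sigma'>0$ and a number $\theta\in(0,\frac13)$ with
$$D(\rho_x\|\sigma')\le(1-3\theta)C\qquad\text{for all }x\in\mathcal X_0.$$
If $\mathcal X_0$ is empty, take $\sigma'=\sigma$ and $\theta=\frac14$. Set $k\triangleq\theta K/\max_xD(\rho_x\|\sigma')$.

A leaf of $\mathcal B_m$ with depth at most $(1+\theta)K/C$ has $\sum_tD(\rho_{x_t}\|\sigma')\le(1-\theta)K$. Apply Lemma 7 with $\sigma$ and with $\sigma'$. Outside an event of probability $o(1/K)$, correct decoding implies $C\tau\ge K-K^{2/3}$, and ending in $\mathcal B_W$ implies $C\tau\ge(1+\theta)K$. Therefore
$$NC\ge(p_A+p_B)K+\theta p_BK-O(K^{2/3}). \tag{24}$$

Use (23) if $p_B\le1/\log K$, and (24) otherwise. Either way,
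$$NC\ge(1-\epsilon)\big(K+\tfrac12\log K\big)-O(1).$$
This gives (6) for $M^*$ when $K\ge NC/2$, and (6) is immediate for smaller $K$.

For $M^*_{\rm bit}$, treat the check bit as one extra step in the tree. Its outputs are $|0\rangle\langle0|$ and $|1\rangle\langle1|$, and its reference state, in place of $\sigma$ or $\sigma'$, is $I/2$. The history determines where this step occurs, so $Q$ still does not depend on $m$. The step has $f\equiv1$ in Lemma 6. It adds at most $\log2$ to (20) and a factor $2^r$ to $\Psi_r$ in Appendix B. Only the $O(1)$ terms change. ∎

## VIII. Proof of Theorem 4

Let $\hat n$ denote the photon number operator and $\nu\triangleq\log(1+1/S)$. Let $\sigma\triangleq e^{-\nu\hat n}/(1+S)$ be the thermal state with mean $S$. Then $C(S)=\log(1+S)+\nu S$.

### A. Achievability

Use the scheme of Section VI with coherent-state inputs, $P_X=\mathcal{CN}(0,P)$, $x_A=\sqrt P$, and $x_R=0$. Then $\mathbb E[\rho_X]=\sigma$ and $\mathbb E[D(\rho_X\|\sigma)]=C(S)$. The HT phase accepts if it detects a photon, so $n_{\rm HT}=O(\log\log K)$. Whether a codeword symbol is sent is independent of that symbol, so the photon constraint holds.

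Given $U$, each communication output lies in the span of $M$ known vectors. All ensembles are therefore finite-dimensional, and Lemmas 2–4 apply as proved. Two other steps need checking.

1. *Lemma 1.* Apply to the new output the channel that keeps the subspace with fewer than $d$ photons and replaces the rest by an orthogonal flag. This can only increase $H(\omega')$. The proof of Lemma 1 works for any input distribution and any finite-dimensional output, with $C$ replaced by the Holevo information $\chi_d$ of the truncated outputs. The flag contributes at most $1$ to $c_1$, so for every $d$,
$$c_1\le1+\mathbb E\big[\langle\sqrt\eta X|\sigma^{-1/2}|\sqrt\eta X\rangle^2\big]=1+\frac{1+S}{(\sqrt{1+S}-\sqrt S)^2}.$$
Lower semicontinuity of $D$ and Fatou's lemma give $\liminf_d\chi_d\ge C(S)$. Thus Lemma 1 holds with $C=C(S)$ and a finite constant.

2. *The case $\kappa=1$ in Section VI-D.* The outputs are pure, so $\mathbb E[\Psi_r(\rho_X\|\sigma)]=\operatorname{tr}\sigma^{1-r}=e^{rC(S)+O(r^2)}$, as required.

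Hence (18) holds with $\kappa=1$, and stopping at time zero gives the lower bound in (8).

### B. Converse

We may assume that $K$ is large and $N=O(K)$. Truncate the code as in Section VII, and fix $U$ and $m$.

For a node $z$ at depth $t$, let $\rho_z$ be the state of the first $t$ outputs when the transmitter is given the fixed feedback sequence $z$. This state may be entangled across modes. Since the feedback is classical and no entanglement is preshared, $P_m(z)=\operatorname{tr}E_z\rho_z$ still holds. The children of an internal node $z$ share a state $\rho_z^+$ whose marginal on the first $t$ modes is $\rho_z$.

We apply Lemma 5 with
$$a_z(\zeta)\triangleq\operatorname{tr}E_z\sigma_z^\zeta\rho_z.$$
The numbers $\operatorname{tr}E_z\sigma_z^{is}\rho_z\sigma_z^{-is}$ are the leaf probabilities when every output is phase shifted. So $\sum_z|a_z(is)|\le1$ as before. Telescoping over the tree gives
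$$\sum_{z\text{ leaf}}a_z(\zeta)=1-\sum_{z\text{ internal}}\operatorname{tr}\big[\big(E_z\sigma_z^\zeta\otimes(I-\sigma^\zeta)\big)\rho_z^+\big].$$
As $\zeta\downarrow0$, the operator $(I-\sigma^\zeta)/\zeta$ increases to $\log(1+S)+\nu\hat n$. Since $\rho_z^+$ has finite energy, the corresponding partial traces over the last mode converge in trace norm. It follows that $\Lambda$ equals $\log(1+S)$ times the expected decoding time plus $\nu$ times the expected number of received photons. Its average over $m$ and $U$ is at most $NC(S)$.

By the Cauchy–Schwarz inequality,
$$|a_{\mathcal S}(s)|^2\le\sum_{z\in\mathcal S}\operatorname{tr}E_z\sigma_z^{\frac12+is}\rho_z\sigma_z^{\frac12-is}\le Q(\mathcal S). \tag{25}$$

We now find a substitute for (21). Let $\Pi_j$ project onto total photon number $j$. Whatever the input state, the channel thins the total photon number binomially. Because $0<\eta<1$,
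$$\operatorname{tr}\Pi_j\rho_z\le\sup_{n\ge j}\binom nj\eta^j(1-\eta)^{n-j}\le\frac{c_3}{\sqrt{1+j}}.$$
The state $\sigma_z^{is}\rho_z\sigma_z^{-is}$ has period $2\pi/\nu$ in $s$, and the periodization of $\beta$ is bounded. With $\hat n$ now the total photon number, we obtain
$$\int\beta(s)\,\sigma_z^{is}\rho_z\sigma_z^{-is}\,ds\le c_4\sum_j\Pi_j\rho_z\Pi_j\le c_3c_4(1+\hat n)^{-1/2}. \tag{26}$$

Let $k\triangleq\lceil K/\log^2K\rceil$. Split the leaves that decode to $m$ into $\mathcal A_m$, of depth at least $k$, and $\mathcal B_m$, of smaller depth. At depth $t\ge k$,
$$(1+\hat n)^{-1/2}\le(kS/2)^{-1/2}+1\{\hat n<tS/2\}.$$
Under $\sigma^{\otimes t}$, the event $\hat n<tS/2$ has probability at most $e^{-c_5t}$ for some $c_5>0$. The leaf effects at each depth sum to at most $I$. Thus (25) and (26) give
$$\sum_m\int\beta(s)|a_{\mathcal A_m}(s)|^2\,ds\le c_3c_4\Big((kS/2)^{-1/2}+\sum_{t\ge k}e^{-c_5t}\Big)=O(k^{-1/2}).$$
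With the weights of Section VII-B, inequality (23) follows with $C=C(S)$.

It remains to bound $p_B$. Cut the tree at depth $k$ and replace $\sigma$ by the thermal state with mean $K$. Use Lemma 5 and (25) with weight $M$ on $\mathcal B_m$ and weight $1$ elsewhere. This gives
$$p_BK\le k\log(1+K)+NS\log(1+1/K)+\log4.$$
So $p_B=O(1/\log K)$, and (23) becomes
$$NC(S)\ge(1-\epsilon)\big(K+\tfrac12\log K\big)-O(\log\log K).$$
This proves the upper bound in (8). ∎

## IX. Conclusion

For a finite cq channel with $C>0$, deciding when to stop costs $\frac12\log N$ nats, unless capacity can be achieved with outputs that commute with the optimal average output. This is the exact second-order term when $C_1=\infty$ or when one check bit is available. The same $\frac12\log N$ is exact for the energy-constrained pure-loss channel with $0<\eta<1$ and no preshared entanglement.

For $C_1<\infty$ without the check bit, we place the coefficient of $-\log N$ between $\frac\kappa2$ and $\frac\kappa2+\frac C{C_1}$ but do not determine it. For DMCs, the upper end is correct [5]. The order of the third term and the complexity of the receiver also remain open.

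## Appendix A: Proofs of Lemmas 1–4

For $B\ge0$ and Hermitian $A$ supported on $\operatorname{supp}B$, define the Hilbert-space norm
$$\|A\|_B^2\triangleq\int_0^\infty\operatorname{tr}\big[A(B+y)^{-1}A(B+y)^{-1}\big]\,dy=\int\beta(s)\operatorname{tr}\big[AB^{-\frac12-is}AB^{-\frac12+is}\big]\,ds. \tag{27}$$
The two forms agree by (4), as one sees in an eigenbasis of $B$. For $A\ge0$, we also have [19], [20]
$$\|A\|_B^2=2\int_0^\infty\operatorname{tr}(A-\lambda B)_+\,d\lambda. \tag{28}$$
To verify (28), let $n(\lambda,y)$ count the positive eigenvalues of $A-\lambda(B+y)$. Then $\operatorname{tr}(A-\lambda B)_+=\lambda\int_0^\infty n(\lambda,y)\,dy$. By Sylvester's law of inertia, $n(\lambda,y)$ also counts the eigenvalues of $(B+y)^{-1/2}A(B+y)^{-1/2}$ above $\lambda$. Integrating over $\lambda$ gives (28).

Consequently, $\Gamma(\omega)=\sum_m\|\omega_m\|_\Omega^2$. For $A\ge0$, the quantity $\|A\|_B^2$ is nondecreasing in $A$ and nonincreasing in $B$, and $\|A\|^2_{cB}=\|A\|_B^2/c$.

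*Proof of Lemma 1:* Restrict to the support of $\Omega$. Expanding the logarithms gives
$$H(\omega')=H(\omega)-\sum_m(\operatorname{tr}\omega_m)\,D(\rho_{X(m)}\|\sigma)+D(\Omega'\|\Omega\otimes\sigma).$$
The middle sum has mean $C|\omega|$. If $\operatorname{tr}A=\operatorname{tr}B$, bounding the operator concave logarithm by its tangent at $B$ gives $D(A\|B)\le\|A-B\|_B^2$. The difference $\Omega'-\Omega\otimes\sigma=\sum_m\omega_m\otimes(\rho_{X(m)}-\sigma)$ is a sum of independent centered terms. Hence
$$\mathbb E[D(\Omega'\|\Omega\otimes\sigma)]\le\sum_m\mathbb E\big[\|\omega_m\otimes\rho_X\|^2_{\Omega\otimes\sigma}\big].$$
In the second form of (27), the integrand splits into two nonnegative factors. The factor that contains $\rho_X$ is largest at $s=0$. The right side is therefore at most $c_1\Gamma(\omega)$. ∎

*Proof of Lemma 2:* Let $V\triangleq\sum_zV_z\otimes|z\rangle$, which is an isometry. For $A\ge0$, let
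$$\Delta(A)\triangleq\sum_z\mathsf S(V_zAV_z^*)-\mathsf S(A)=D\Big(VAV^*\,\Big\|\,\sum_zV_zAV_z^*\otimes|z\rangle\langle z|\Big).$$
This function is nonnegative, homogeneous, and convex, so it is subadditive. The increase of $H$ equals $\sum_m\Delta(\omega_m)-\Delta(\Omega)$, which is at most $\sum_{m,j}\Delta(\omega_{m,j})$.

If $A$ has rank one, then $\Delta(A)$ is $\operatorname{tr}A$ times the Shannon entropy of the outcome. Decomposing each $\omega_{m,j}$ into rank-one operators and using the concavity of the Shannon entropy completes the proof. ∎

*Proof of Lemma 3:* Let $\lambda_0\triangleq2^{-8}$. Since $C>0$, some finite measurement of one output has an outcome that is not independent of $X\sim P_X$. Apply it to each new output and use the classical Stein lemma. This gives $\ell=O(\log\frac1\delta)$ and tests $0\le T(x^\ell)\le I$ with
$$\mathbb E[\operatorname{tr}\rho_{X^\ell}T(X^\ell)]\ge\tfrac12,\qquad\mathbb E[\operatorname{tr}\sigma^{\otimes\ell}T(X^\ell)]\le\lambda_0\delta/8. \tag{29}$$

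We first build a measurement of the old memory that proposes a candidate. Let
$$\Pi_m\triangleq\{\omega_m-\lambda_0\Omega>0\},\qquad\Sigma\triangleq\frac{\lambda_0}2\sum_m\Pi_m,\qquad q\triangleq\sum_m\operatorname{tr}\omega_m\Pi_m.$$
Then $0\le\phi_\omega(\lambda_0)=q-2\operatorname{tr}\Omega\Sigma$. So $\phi_\omega(\lambda_0)\le q$ and $\operatorname{tr}\Omega\Sigma\le q/2$.

Put $R\triangleq(I+\Sigma)^{-1/2}$ and $G_m\triangleq\frac{\lambda_0}2R\Pi_mR$. The sum $\sum_mG_m=\Sigma(I+\Sigma)^{-1}$ is at most $I$ and at most $\Sigma$. Since $(I-R)^2\le\Sigma/2$, we have $\sum_m\|\Pi_m(I-R)\omega_m^{1/2}\|_2^2\le q/4$. The triangle inequality then gives $\sum_m\|\Pi_mR\,\omega_m^{1/2}\|_2^2\ge q/4$. Therefore
$$\sum_m\operatorname{tr}\omega_mG_m\ge\lambda_0q/8,\qquad\sum_m\operatorname{tr}\Omega G_m\le q/2. \tag{30}$$

The new outputs check the candidate: set $F_m\triangleq G_m\otimes T(X^\ell(m))$. By (29) and (30), $p\ge\lambda_0q/16$. By the independence of the codewords, the left side of (9) is at most $(\lambda_0\delta/8)(q/2)\le\delta p$. This proves (9).

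For (10), let $\lambda\le\frac12$ and $T_m\triangleq\{\omega_m-2\lambda_0\lambda\Omega>0\}$. Write
$$\omega'_m-\lambda\Omega'=(1-\lambda)\omega'_m-\lambda(\Omega'-\omega'_m)$$
and take its trace against $T_m\otimes T(X^\ell(m))$. By (29),
$$\mathbb E[\phi_{\omega'}(\lambda)]\ge\sum_m\operatorname{tr}T_m\Big(\frac{\omega_m}4-\frac{\lambda\lambda_0\delta}8\Omega\Big)\ge\frac14\phi_\omega(2\lambda_0\lambda).$$
Integrating over $\lambda\in[0,\frac12]$ gives $\int_0^{\lambda_0}\phi_\omega\le4\lambda_0\,\mathbb E[\Gamma(\omega')]$. Since $\phi_\omega$ is nonincreasing,
$$\Gamma(\omega)\le2\int_0^{\lambda_0}\phi_\omega+2\phi_\omega(\lambda_0)\le8\lambda_0\,\mathbb E[\Gamma(\omega')]+\frac{32}{\lambda_0}p.$$
This is (10). ∎

*Proof of Lemma 4:* Let $L\triangleq I-\sqrt{I-F}$, $\omega^1_m\triangleq L\omega_mL$, and $p\triangleq\operatorname{tr}\Omega F$. Since $L^2\le F$, we have $\operatorname{tr}\Omega^1\le p$. The inequality $(X+Y)A(X+Y)^*\le2XAX^*+2YAY^*$ for $A\ge0$ gives
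$$\omega_m\le2(\omega_m^0+\omega_m^1),\qquad\Omega^0\le2(\Omega+\Omega^1).$$
By monotonicity and the triangle inequality,
$$\sum_m\|\omega_m\|^2_{\Omega+\Omega^1}\le8\sum_m\|\omega^0_m\|^2_{\Omega^0/2}+8\sum_m\|\omega^1_m\|^2_{\Omega^1}\le16\,\Gamma(\omega^0)+8p. \tag{31}$$

It remains to compare the left side of (31) with $\Gamma(\omega)$. For $t\in[0,1]$ and $y>0$, let $R\triangleq(\Omega+t\Omega^1+y)^{-1}$. Differentiating the first integrand of (27) in $t$ gives
$$\Gamma(\omega)-\sum_m\|\omega_m\|^2_{\Omega+\Omega^1}=2\int_0^1\!\!\int_0^\infty\sum_m\operatorname{tr}\big[\Omega^1R\,\omega_mR\,\omega_mR\big]\,dy\,dt.$$
Since $\omega_m\le R^{-1}$, we have $\omega_mR\,\omega_m\le\omega_m$. Also,
$$\int_0^\infty R\,\Omega R\,dy\le\int_0^\infty R(\Omega+t\Omega^1)R\,dy\le I.$$
The difference is therefore at most $2\operatorname{tr}\Omega^1\le2p$. Adding this to (31) proves the lemma. ∎

## Appendix B: Proof of Lemma 7

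Let $r=K^{-1/2}$, and let $\psi_x\triangleq\Psi_r(\rho_x\|\sigma')=\exp\{rD(\rho_x\|\sigma')+O(r^2)\}$. Fix $U$ and $m$.

At a node $z$, let $\mu_z$ be the unnormalized memory state under message $m$, and let $\mu'_z$ be the state when every output is replaced by $\sigma'$. The leaf distribution $Q'(z)\triangleq\operatorname{tr}\mu'_z$ does not depend on $m$. If the next input at $z$ is $x$, data processing gives
$$\sum_{z'\text{ child of }z}\Psi_r(\mu_{z'}\|\mu'_{z'})\le\psi_x\,\Psi_r(\mu_z\|\mu'_z).$$
Write $\psi_z\triangleq\prod_t\psi_{x_t}$. Iterating and then tracing out the memory yields
$$\sum_{z\text{ leaf}}P_m(z)^{1+r}Q'(z)^{-r}\psi_z^{-1}\le1.$$

Let $\mathcal S_m$ be the set of leaves that decode to $m$ and satisfy the two other conditions of the lemma. By Hölder's inequality,
$$P_m(\mathcal S_m)\le\Big(\sum_{z\in\mathcal S_m}Q'(z)\psi_z^{1/r}\Big)^{\frac r{1+r}}\le\Big(MQ'(\mathcal S_m)\,e^{-K^{2/3}+O(\sqrt K)}\Big)^{\frac r{1+r}}.$$
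Since $\sum_mQ'(\mathcal S_m)\le1$, averaging over $m$ and $U$ with Jensen's inequality proves the lemma. ∎
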